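# A Short Proof of the Sandwich Guarantee for Link Insertion with Uncertain Seeds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inserting links can extend the reach of seed users who may fail to activate. For this task under the independent cascade model, Chen and Tang designed the algorithm JB-PIUS and gave it a data-dependent approximation guarantee. Their proof treats two bounding functions and two estimators separately, and imports the analyses of two earlier sampling algorithms. We give a short proof whose only external ingredient is the Chernoff bound. It attaches one event to each candidate edge and derives the structure of all four functions from unions of these events. The ratio, sample threshold and failure probability are unchanged. Like the original, our proof assumes that the algorithm's lower bound on the optimal increment is positive. It applies after correcting three slips in the printed algorithm, which concern a confidence parameter, the number of rounds and the range of candidate edges. With the printed confidence parameter, the guarantee is false.

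## 1 INTRODUCTION

Influence maximization asks which users should start a cascade in a social network [9]. A related problem fixes these seeds and asks which links should be added [8]. Chen and Tang [6] study the latter problem when each seed starts only with some probability. The objective is then not submodular. Their algorithm JB-PIUS therefore optimizes a lower and an upper bound on shared samples and compares the resulting solutions. Its approximation guarantee [6, Theorem 5.8] is the main theorem of that paper.

**Challenges.** The existing argument has many parts. It establishes submodularity separately for four functions, once through a theorem of D'Angelo et al. [8]. It computes the expectations of two estimators and derives two update rules. It then builds a martingale in order to import the sample-size theorem of IMM [15] and the confidence bounds of OPIM-C [14]. We know of no other proof of the theorem.

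**Contributions.** We reprove the guarantee under the independent cascade model. We keep the original assumption that the quantity $\kappa$, which sets the sample threshold, is positive. We also make the three corrections listed in §3.

1. We represent both bounds and both estimators by unions of events. This one lemma gives the sandwich inequalities, unbiasedness and all the structure that greedy selection needs. It replaces Lemmas 4.1, 4.2 and 5.1–5.3 of [6], and the appeal to [8]. (§4)
2. We verify both selection routines by a single calculation. (§5.1)
3. We analyze the sampling schedule directly from the Chernoff bound. The ideas of this step come from [14, 15], but we need neither their theorems nor martingales. (§5.2)

We do not revisit the running-time analysis of [6].

## 2 PRELIMINARIES

### 2.1 Influence Propagation

Let $G=(V,E)$ be a directed graph with $n$ nodes, $S\subseteq V$ a seed set, and $E_C\subseteq(S\times V)\setminus E$ a set of candidate edges. Each edge $e\in E\cup E_C$ has a probability $p_e$. Each node $u$ has a seeding probability $\mathbf p_u$, which is zero outside $S$. Independent coins with these probabilities determine three objects:

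- the live subgraph $\phi$ of $G$;
- the set $X\subseteq S$ of seeds that start;
- the set $T\subseteq E_C$ of live candidate edges.

Let $I_\psi(Y)$ count the nodes reachable from $Y$ in a graph $\psi$. For $A\subseteq E_C$, the objective and the two bounds of [6] are

$$
\begin{aligned}
\sigma(A)&=\mathbb E\, I_{\phi+(A\cap T)}(X),\\
\sigma^L(A)&=\mathbb E\, I_{\phi+\{\langle u,v\rangle\in A\cap T\,:\,u\in X\}}(X),\\
\sigma^U(A)&=\mathbb E\, I_{\phi}\big(X\cup\{v:\langle u,v\rangle\in A\cap T\}\big).
\end{aligned}
$$

We suppress the fixed vector $\mathbf p$ in this notation. For $\star\in\{L,U\}$, put $\rho^\star(A)=\sigma^\star(A)-\sigma(\emptyset)$.

### 2.2 Reverse Influence Sampling

Choose a root uniformly from $V$, independently of the coins. The nodes that reach it in $\phi$ form a random *reverse reachable (RR) set* $R$ [1]. Define

$$
\pi_0(R)=\prod_{u\in R}(1-\mathbf p_u),\qquad
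w_u=1-\prod_{v\in R:\,\langle u,v\rangle\in A}(1-p_{u,v}),
$$

and put $q_u=\mathbf p_u\,\mathbb I(u\notin R)$ for $\star=L$, and $q_u=1$ for $\star=U$. On a collection $\mathcal R$ of independent RR sets, the estimators (8) and (10) of [6] both take the form

$$
\Gamma^\star(A)=\sum_{R\in\mathcal R}\big(\pi_0(R)-\pi^\star(A,R)\big),\qquad
\pi^\star(A,R)=\pi_0(R)\prod_{u\in S}(1-q_uw_u).\tag{1}
$$

### 2.3 Concentration

**Lemma 2.1 (Chernoff bound [12, Theorem 2.3]).** *Let $Z$ be a sum of independent $[0,1]$-valued random variables, and let $M>0$ and $d\ge0$.*

- *If $\mathbb EZ=M$, then $\Pr[Z\le M-d]\le\exp\big(-d^2/(2M)\big)$.*
- *If $\mathbb EZ\le M$, then $\Pr[Z\ge M+d]\le\exp\big(-d^2/(2M+2d/3)\big)$.*

The case $\mathbb EZ<M$ reduces to $\mathbb EZ=M$ by adding constant summands.

For $a>0$, call a number $z$

- *$(a,M)$-low* if $z\le M-\sqrt{2aM}$;
- *$(a,M)$-high* if $z\ge M+d$ for some $d\ge0$ with $d^2\ge2a(M+d/3)$.

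The admissible values of $d$ form a closed half-line. So, under the respective hypotheses of Lemma 2.1, $Z$ is low with probability at most $\mathrm e^{-a}$ and high with probability at most $\mathrm e^{-a}$.

## 3 PROBLEM FORMULATION

Given $1\le k\le|E_C|$, the task is to maximize $\sigma(A)$ over the $k$-subsets of $E_C$. Let $A^\circ$ be an optimum, and let $A_L^\circ$ be an optimum for $\sigma^L$.

**Parameters.** Fix $\gamma,\delta\in(0,1)$, $0<\varepsilon<1-1/\mathrm e$, and an integer $\theta_0\ge1$. Write

$$
c=1-1/\mathrm e,\qquad \alpha=c-\varepsilon,\qquad \lambda=\ln\frac{18}{\delta},\qquad \beta=\ln\binom{|S|n}{k}.
$$

With an empty maximum taken as zero, let

$$
\kappa_v=(1-\mathbf p_v)\prod_{\langle u,v\rangle\in E}(1-p_{u,v})\cdot\max_{s\ne v:\,\langle s,v\rangle\in E_C}\mathbf p_s\,p_{s,v}.
$$

Let $\kappa$ be the sum of the $k$ largest $\kappa_v$, or of all of them if $k>n$. As in [6], we assume $\kappa>0$, so that the following threshold is finite:

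$$
\theta_{\max}=\frac{2n\big(c\sqrt\lambda+\sqrt{c(\beta+\lambda)}\big)^2}{\varepsilon^2\kappa}.\tag{2}
$$

Put $\theta_i=2^{i-1}\theta_0$, and let $i_{\max}$ be the first $i\ge1$ with $\theta_i\ge\theta_{\max}$. With $\zeta=\ln(9i_{\max}/\delta)$, define

$$
\operatorname{lo}(z)=\Big(\sqrt{z+2\zeta/9}-\sqrt{\zeta/2}\Big)^2-\frac{\zeta}{18},\qquad
\operatorname{up}(z)=\Big(\sqrt{z+\zeta/2}+\sqrt{\zeta/2}\Big)^2.
$$

**Algorithm 1 (JB-PIUS [6]).**

1. For $i=1,\dots,i_{\max}$, do the following, stopping early once both bounds have passed their test.
   - Extend two independent collections $\mathcal R_1,\mathcal R_2$ to $\theta_i$ RR sets each. Let $\Gamma_j^\star$ be the estimator on $\mathcal R_j$.
   - For each $\star\in\{L,U\}$ that has not yet passed, let $A_\star$ consist of $k$ edges chosen greedily for $\Gamma_1^\star$, with a fixed tie-breaking rule. The bound *passes* if
$$\operatorname{lo}\big(\Gamma_2^\star(A_\star)\big)\ge\alpha\cdot\operatorname{up}\big(\Gamma_1^\star(A_\star)/c\big).\tag{3}$$
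2. Let $A_H$ be any $k$-subset of $E_C$.
3. For each $A\in\{A_L,A_U,A_H\}$, use fresh samples to compute $\hat\sigma(A)$ such that $|\hat\sigma(A)-\sigma(A)|\le\gamma\sigma(A)$ with probability at least $1-\delta/9$. Return the set $A^*$ with the largest estimate.

Step 3 may use any estimator of this accuracy, such as the stopping rule used in [6]. Since $\sigma(A)\ge\|\mathbf p\|_1>0$, Lemma 2.1 shows that $\lceil3n\lambda/(\gamma^2\|\mathbf p\|_1)\rceil$ independent trials of whether a random root is reached also suffice.

**Details on the printed algorithm.** Algorithm 1 corrects the text of [6] in three places. The proof given there relies on each of these corrections too.

1. *Confidence parameter.* Section 5.5 of [6] prints $\zeta=2\delta/(9i_{\max})$, whereas its Lemma A.3 uses $\ln(9/\delta)$ for one round. We divide that lemma's failure probability among the rounds, as OPIM-C does.
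2. *Last round.* The printed loop stops just before selecting on $\theta_{\max}$ samples, although Lemma 5.7 of [6] is invoked for that many. We include this selection. Remark 5.4 states what we obtain without it.
3. *Candidate edges.* The maximum in $\kappa_v$ must range over $E_C$. Selection for the upper bound must consider all of $E_C$, including edges that end in $S$.

*Example 3.1 (The printed $\zeta$ fails).* Take six nodes: an isolated seed $s$ with $\mathbf p_s=1$, an isolated node $x$, and a node $y$ with edges to the other three. The candidates are $\langle s,x\rangle$ and $\langle s,y\rangle$, and all edge probabilities are 1. Set $k=\theta_0=1$, $\varepsilon=0.1$, $\gamma=0.05$ and $A_H=\{\langle s,x\rangle\}$.

With probability $1/36$, both initial RR sets equal $\{x\}$, and both bounds select $\langle s,x\rangle$. As $\delta\to0$, the printed $\zeta$ tends to zero and $\operatorname{lo}(1)/\operatorname{up}(1/c)\to c>\alpha$. Both tests then pass, and the output has spread 2. The guarantee demands at least $5\alpha(1-\gamma)/(1+\gamma)>2.4$, so it fails for all sufficiently small $\delta$.

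## 4 SANDWICH STRATEGY

An inserted edge can help the root only if it is live and enters an RR set that contains no started seed. For $e=\langle u,v\rangle\in E_C$, we therefore define the events

$$
C_e^U=\{X\cap R=\emptyset,\ e\in T,\ v\in R\},\qquad C_e^L=C_e^U\cap\{u\in X\}.
$$

They do not depend on which other edges are inserted. Write $C_A^\star=\bigcup_{e\in A}C_e^\star$.

**Lemma 4.1.** *For every $A\subseteq E_C$ and $\star\in\{L,U\}$:*

*(a) $\rho^\star(A)=n\Pr[C_A^\star]$, and $\sigma^L(A)\le\sigma(A)\le\sigma^U(A)$.*

*(b) $\pi_0(R)-\pi^\star(A,R)=\Pr[C_A^\star\mid R]$.*

**Proof.** (a) In each of the three processes of §2.1, say that the root is *gained* if it is reached although $X\cap R=\emptyset$. The increment over $\sigma(\emptyset)$ is $n$ times the probability of a gain. For $\sigma^U$, a gain is the event $C_A^U$ by definition.

Suppose the root is gained for $\sigma$ or $\sigma^L$. A path from $X$ to the root must use an inserted edge, and the last such edge $e$ ends in $R$. Hence $C_e^U$ occurs. For $\sigma^L$ this edge also starts in $X$, so $C_e^L$ occurs.

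Conversely, if $C_e^L$ occurs for some $e\in A$, then $e$ followed by a path in $\phi$ gains the root in both processes. Thus the gain event for $\sigma^L$ is $C_A^L$, and the one for $\sigma$ lies between $C_A^L$ and $C_A^U$.

(b) Fix $R$. The event $X\cap R=\emptyset$ has probability $\pi_0(R)$. If this is zero, both sides vanish, so condition on the event. A seed $u$ now lies in $X$ with probability $\mathbf p_u\mathbb I(u\notin R)$. Independently, it has an edge of $A\cap T$ into $R$ with probability $w_u$. So $C_e^\star$ occurs for some $e\in A$ leaving $u$ with probability $q_uw_u$. Different seeds use different coins, which gives the product in (1). ∎

We use two consequences.

- **For a fixed set $A$,** $\Gamma^\star(A)$ is a sum of independent $[0,1]$-valued variables, and its mean is $|\mathcal R|\rho^\star(A)/n$.
- **For a fixed collection $\mathcal R$,** $\Gamma^\star(A)=\mu(C_A^\star)$ for the finite measure $\mu=\sum_{R'\in\mathcal R}\Pr[\,\cdot\mid R=R']$.

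**Lemma 4.2.** *Some $k$-subset $K$ of $E_C$ satisfies $\rho^U(K)\ge\rho^L(K)\ge\kappa$.*

**Proof.** For each positive $\kappa_v$ counted in $\kappa$, put an edge $\langle s,v\rangle$ attaining it into $K$. Pad $K$ to size $k$. Given that the root is $v$, the event $C^L_{\langle s,v\rangle}$ occurs if no edge of $\phi$ enters $v$, $v\notin X$, $s\in X$ and $\langle s,v\rangle\in T$. This has probability $\kappa_v$. Sum over the roots and apply Lemma 4.1(a). ∎

## 5 THEORETICAL ANALYSIS

The two bounds can now be handled together. In §5.1 and §5.2 we fix $\star$ and drop the superscript. Let $O$ be a fixed $k$-set maximizing $\rho$, so that $\rho(O)\ge\kappa>0$.

### 5.1 Greedy Selection

The classical greedy argument [13] reduces here to a union bound.

**Lemma 5.1.** *On any collection of RR sets, the greedy set $A$ satisfies $\Gamma(A)\ge c\,\Gamma(O)$.*

**Proof.** Let $B_j$ be the set after $j$ steps, and put $D_j=\Gamma(O)-\Gamma(B_j)$. For $j<k$,

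$$
D_j\le\mu(C_O\setminus C_{B_j})\le\sum_{e\in O}\mu(C_e\setminus C_{B_j})\le k(D_j-D_{j+1}),
$$

because each summand is a marginal gain and the next step takes the largest one. Hence $D_k\le(1-1/k)^k\,\Gamma(O)\le\Gamma(O)/\mathrm e$. ∎

**Maintaining the gains.** Algorithms 3 and 4 of [6] implement greedy selection by storing marginal gains, and one calculation justifies both. Samples with $\pi(A,R)=0$ contribute nothing and are skipped. For the others, put $h_u=q_u(1-w_u)/(1-q_uw_u)$. By (1), a sample containing $v$ contributes

$$
\pi(A,R)\,h_up_e=\pi_0(R)\,q_u(1-w_u)p_e\prod_{x\in S\setminus\{u\}}(1-q_xw_x)
$$

to the gain of $e=\langle u,v\rangle\notin A$.

Inserting $e^*=\langle u^*,v^*\rangle$ affects only samples containing $v^*$. In these it multiplies $1-w_{u^*}$ by $1-p_{e^*}$, and $1-q_{u^*}w_{u^*}$ by $1-h_{u^*}p_{e^*}$. The contribution above therefore loses the fraction $p_{e^*}$ if $u=u^*$, and the fraction $h_{u^*}p_{e^*}$ otherwise. This is the update in Algorithm 3.

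For the upper bound $h_u=1$, so the gain is $p_e\sum_{R\ni v}\pi(A,R)$. It suffices to track the most probable unused edge into each $v$ and apply the same update once per step. This is Algorithm 4.

### 5.2 Sampling Schedule

The functions in test (3) invert the two Chernoff thresholds. For $z\ge0$ and $M>0$,

$$
\operatorname{up}(z)\le M\ \Rightarrow\ z\text{ is }(\zeta,M)\text{-low},\qquad
\operatorname{lo}(z)\ge M\ \Rightarrow\ z\text{ is }(\zeta,M)\text{-high}.\tag{4}
$$

For the first implication, square $\sqrt{z+\zeta/2}\le\sqrt M-\sqrt{\zeta/2}$. For the second, put $d=z-M$. Expanding $\operatorname{lo}$ turns the hypothesis into $d+2\zeta/3\ge\sqrt{2\zeta z+4\zeta^2/9}$. This forces $d\ge0$, and squaring gives $d^2\ge2\zeta(M+d/3)$.

**Lemma 5.2.** *With probability at least $1-\delta/3$, the set $A_\star$ left by Step 1 satisfies $\rho(A_\star)\ge\alpha\rho(O)$.*

**Proof.** Call a $k$-set $A$ *bad* if $\rho(A)<\alpha\rho(O)$. Draw both collections to their final length in advance. Let $A_i$ be the greedy set on the first $\theta_i$ samples of $\mathcal R_1$, whether or not round $i$ is executed. If $A_\star$ is bad, then either some bad $A_i$ satisfies (3), or $A_{i_{\max}}$ is bad.

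In round $i$, write $M=\theta_i\rho(O)/n$. Then $\Gamma_1(O)$ has mean $M$, while a fixed bad set has mean less than $\alpha M$ on either collection.

*A bad set passes in round $i$.* Since $\operatorname{up}$ is increasing, (3) and Lemma 5.1 give

$$
\operatorname{lo}(\Gamma_2(A_i))\ge\alpha\cdot\operatorname{up}(\Gamma_1(O)).
$$

So $\operatorname{up}(\Gamma_1(O))\le M$ or $\operatorname{lo}(\Gamma_2(A_i))\ge\alpha M$. By (4), $\Gamma_1(O)$ is $(\zeta,M)$-low or $\Gamma_2(A_i)$ is $(\zeta,\alpha M)$-high. Conditioning on $\mathcal R_1$ fixes $A_i$ without affecting $\mathcal R_2$. Hence this case has probability at most $2\mathrm e^{-\zeta}$.

*The set of the last round is bad.* Let $i=i_{\max}$ and $d=\sqrt{2c(\beta+\lambda)M}$. Since $\theta_i\ge\theta_{\max}$ and $\rho(O)\ge\kappa$, equation (2) gives

$$
\varepsilon M\ge c\sqrt{2\lambda M}+d.\tag{5}
$$

Unless $\Gamma_1(O)$ is $(\lambda,M)$-low, Lemma 5.1 and (5) imply

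$$
\Gamma_1(A_i)\ge cM-c\sqrt{2\lambda M}\ge\alpha M+d.
$$

This value is $(\beta+\lambda,\alpha M)$-high, because $d\le\varepsilon M$ yields $2(\beta+\lambda)(\alpha M+d/3)\le2(\beta+\lambda)cM=d^2$. There are at most $\mathrm e^\beta$ bad sets. So this case has probability at most $\mathrm e^{-\lambda}+\mathrm e^\beta\mathrm e^{-\beta-\lambda}=\delta/9$.

The total failure probability is at most $2i_{\max}\mathrm e^{-\zeta}+\delta/9=\delta/3$. ∎

### 5.3 Putting It Together

It remains to make the sandwich comparison of Lu et al. [11].

**Theorem 5.3 ([6, Theorem 5.8], with the corrections of §3).** *For the parameters of §3, with $\kappa>0$, the output of Algorithm 1 satisfies*

$$
\sigma(A^*)\ge\max\left\{\frac{\sigma^L(A_L^\circ)}{\sigma(A^\circ)},\ \frac{\sigma(A_U)}{\sigma^U(A_U)}\right\}\frac{1-\gamma}{1+\gamma}\Big(1-\frac1{\mathrm e}-\varepsilon\Big)\sigma(A^\circ)
$$

*with probability at least $1-\delta$.*

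**Proof.** With probability at least $1-2\delta/3-3\delta/9=1-\delta$, the conclusion of Lemma 5.2 holds for both bounds and all three final estimates are accurate. Assume this event.

Since $\sigma(\emptyset)\ge0$ and $\alpha\le1$, an $\alpha$-approximation for $\rho^\star$ is also one for $\sigma^\star$. Lemma 4.1(a) then gives

$$
\sigma(A_L)\ge\sigma^L(A_L)\ge\alpha\,\sigma^L(A_L^\circ),\qquad
\sigma^U(A_U)\ge\alpha\,\sigma^U(A^\circ)\ge\alpha\,\sigma(A^\circ).
$$

Multiplying the second chain by $\sigma(A_U)/\sigma^U(A_U)$ shows that $\sigma(A_U)\ge\alpha\,\sigma(A^\circ)\,\sigma(A_U)/\sigma^U(A_U)$. Finally, for each $A\in\{A_L,A_U\}$,

$$
(1+\gamma)\sigma(A^*)\ge\hat\sigma(A^*)\ge\hat\sigma(A)\ge(1-\gamma)\sigma(A).
$$

The choices $A=A_L$ and $A=A_U$ give the two terms of the maximum. ∎

*Remark 5.4.* With the printed loop bound of [6], the last selection is only assured of $\theta_{\max}/2$ samples. The size of the last round enters our proof only through (5). So the theorem still holds as stated if $\rho^L(A_L^\circ)\ge2\kappa$, and in general it holds with $\sqrt2\,\varepsilon$ in place of $\varepsilon$ in the ratio. We do not claim the original ratio for that shorter loop on every instance.

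## 6 ADDITIONAL RELATED WORK

**Coverage representations.** Reading influence as coverage in a live-edge graph goes back to Kempe et al. [9], and its reverse form to Borgs et al. [1]. Lin et al. [10] obtain a submodular lower bound for influence boosting by fixing the randomness first. Chen, Wu and Yu [4] average over seed activations within an RR set, and also represent marketing strategies by virtual nodes. The closest use of the method that we know is by Chen and Wang [2]. They express sampled bounds for node blocking as weighted coverage by averaging over source edges.

The indicators of $C_A^L$ and $C_A^U$ already occur as intermediate expressions in the proofs of Lemmas 5.1 and 5.2 of [6]. Our simplification is to split them into one event per edge and derive the remaining structure from those events.

**Sampling guarantees.** The two cases of Lemma 5.2 follow OPIM-C [14] and IMM [15], respectively. Drawing all samples in advance and arguing at fixed lengths follows W. Chen [3]. For node blocking, X. Chen [5] observes that a multiplicative estimate of total spread need not control a difference of spreads. Accordingly, Theorem 5.3 concerns total spread, as does the original. The deterministic-seed problem is treated in [7, 8].

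## 7 CONCLUSION

We have reproved the guarantee of JB-PIUS for $\kappa>0$, after three corrections to its description. One family of events describes the bounding functions and their estimators. Given that description, the theorem follows from the greedy recurrence, the Chernoff bound and union bounds.
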